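# Correlated Lotteries and Stochastic Meritocracies: When Equal Opportunity Is Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether selection that is fair in every round can keep groups equal across generations when success feeds back on one's group. Earlier models show identical groups drifting apart under such selection and staying apart. We show that the outcome depends on something that admission probabilities leave unspecified: how the decisions about different people are correlated. Our setting allows any number of groups and merit levels, and any smooth feedback that meets a regularity condition. We construct one lottery, independent of the feedback, that is exactly meritocratic and gives equally qualified people exactly equal chances after every history. If any meritocratic rule can close the gap even once from every starting state, this lottery holds the long-run average gap to the optimal order $N^{-1/2}$ in a population of size $N$. A second fair lottery matches arbitrary quotas in the same sense, and suspends merit in only an $O(N^{-1/2})$ fraction of rounds. We also prove a matching limitation: when parity is unstable, every fair and meritocratic rule returns to a gap of constant size within $O(\sqrt N)$ expected generations. For the Affinity Advantage model of Pokharel, Sen, Das and Ziani, we find the exact feedback strength above which no fair and meritocratic rule avoids lasting inequality.

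## 1 Introduction

Colleges and employers allocate scarce positions, and those positions shape the qualifications of the next generation. A common standard for such decisions is equal opportunity: better candidates come first, and equally good candidates have equal chances. Since Loury (1977), it has been understood that this standard need not produce equal groups when people benefit from the success of their own community. The usual conclusion is that lasting equality requires better chances for members of the trailing group.

Pokharel, Sen, Das and Ziani (2025) give a sharp version of the difficulty. In their model, exactly one deterministic rule is meritocratic, fair and efficient. Under that rule, sampling noise gives one of two identical groups a lead, and any positive *affinity advantage* for the leader makes the lead persist. They regard determinism as the best case for fairness and leave the design of interventions open. We address their underlying question for all rules, deterministic or not: when can selection be fair and meritocratic in every round and also keep the groups equal?

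Randomization seems to offer nothing. The three requirements fix every person's admission probability, and hence the expected composition of the next generation. If feedback multiplies a small gap $d$ by $\zeta>1$, then the expected next gap is $\zeta d$ under every permitted rule.

However, that expectation can be carried by a rare event. With probability $1-O(|d|)$, break a few ties so as to cancel the gap. With the remaining probability, break many ties the other way, so that everyone's overall chance is unchanged. Sampling noise creates gaps of order $N^{-1/2}$, so the second outcome occurs about once in $\sqrt N$ generations. If its damage can be repaired in a bounded number of steps, further fair coin tosses carry out the repair in bounded expected time. The groups are then almost always nearly equal.

**Paper Structure.** Section 3 sets up a general model with $K$ groups and $L$ types. The results are as follows.

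a) Section 4.1 converts any collection of preferential policies into one exactly fair lottery (Theorem 1). Section 4.2 gives our main result: if preferences can close the gap once from every state, a fixed fair lottery keeps it at the optimal order on average (Theorem 2).

b) Section 4.3 shows that the rare failures are unavoidable. No fair and meritocratic rule holds an unstable parity for more than $O(\sqrt N)$ expected generations (Theorem 3).

c) Section 5 treats the Affinity Advantage model. It gives explicit thresholds for what fair and meritocratic rules can do, and for what any rule can do (Theorem 4).

To our knowledge, these are the first results showing that correlation among admission decisions, with the individual probabilities held fixed, decides between long-term parity and lasting inequality.

## 2 Background and related work

**Fairness of Randomized Selection.** Equalized odds (Hardt et al., 2016) and meritocratic fairness (Joseph et al., 2016) constrain individual selection probabilities. Implementing given probabilities by lotteries with good realized outcomes is a central topic in allocation (Budish et al., 2013; Aziz et al., 2024). There the aim is to keep each realization close to fair. Our lotteries rely on occasional realizations that are far from their mean.

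**Long-term Dynamics and Fairness.** The closest work is Pokharel et al. (2025). Bowles et al. (2014) show that spillovers can amplify negligible differences between groups without any discrimination. Liu et al. (2018), Mouzannar et al. (2019) and Zhang et al. (2020) study when static constraints help or harm a group over time. Jabbari and Wang (2026) obtain vanishing disparities in a model without scarce capacity, where scores drift toward a common maximum. Raab and Liu (2021) remove disparities by feedback control of group-specific thresholds, and Cano et al. (2026) steer a running fairness measure by randomly overriding decisions. These last two interventions work by changing selection probabilities, which our main lottery leaves unchanged.

**Randomness and Control.** Several of our ingredients have precedents. Noise can stabilize unstable systems (Arnold et al., 1983; Braverman and Rodkina, 2019). A process whose mean grows although it usually collapses is the rational bubble of Blanchard and Watson (1982). Reaching an unstable point and then holding it by small corrections is the method of Ott et al. (1990). Searching a dense set of controllers for an unknown system goes back to Mårtensson (1985).

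## 3 Model

A population of size $N$ has $K\ge2$ groups, and group $g$ has $\lambda_gN$ members, with $\lambda_g>0$. Each person has a type in $\{1,\dots,L\}$, $L\ge2$, and higher types are better qualified. College has $\alpha N$ seats, where $0<\alpha<1$. The shares are fixed, and $N$ ranges over the values that make these counts integers.

Let $\mathcal S$ be the simplex of distributions on types. A state is $x=(x_1,\dots,x_K)\in\mathcal S^K$, with population average $\bar x=\sum_g\lambda_gx_g$. Its **separation** $\Delta(x)\in[0,1]$ is the largest total variation distance between two groups. We write $X(t)$ for the state in generation $t$ and $\Delta(t)=\Delta(X(t))$. The letters $C,c$ denote positive constants that may depend on the model, but not on $N$, time, the starting state or the rule.

### Selection Rule

A rule chooses whom to admit. It may randomize and use the whole history, which includes all of its earlier coin tosses. We use the requirements of Pokharel et al., with fairness stated in terms of probabilities.

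**Desiderata.** A rule is

- **efficient** if it always fills exactly $\alpha N$ seats;
- **meritocratic** if it never admits someone while rejecting a person of higher type;
- **fair** if, conditional on any history, any two people of the same type have the same probability of admission.

All rules in this paper are efficient. A rule with all three properties is **good**.

Under any good rule, a person of type $\ell$ is admitted with probability $\pi_\ell(\bar x)$, where
$$\pi_\ell(m)=\min\Big\{1,\ \Big(\alpha-\sum_{j>\ell}m_j\Big)^+\Big/m_\ell\Big\},$$
and $\pi_\ell(m)=0$ if $m_\ell=0$. Thus good rules differ only in their correlations. At most one type, the *cutoff type*, has $0<\pi_\ell<1$.

An *allocation* $a$ records the fraction $a_{g\ell}$ of group $g$ that has type $\ell$ and is admitted. The sets of efficient and of meritocratic allocations are
$$\mathcal E(x)=\Big\{0\le a\le x:\sum_{g,\ell}\lambda_ga_{g\ell}=\alpha\Big\},\qquad
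\mathcal M(x)=\Big\{0\le a\le x:\sum_g\lambda_ga_{g\ell}=\pi_\ell(\bar x)\bar x_\ell\ \ \forall\ell\Big\}.$$

To *implement* an allocation, round the counts $\lambda_gNa_{g\ell}$ up or down at random, preserving their means and their total (Madow, 1949). Then choose uniformly within each group and type. Implementing an element of $\mathcal M(x)$ always gives a meritocratic selection. The **proportional rule** implements $a^\circ_{g\ell}(x)=\pi_\ell(\bar x)x_{g\ell}$. Up to rounding, it is the deterministic rule of Pokharel et al.

### Type Transitions

After selection, each person is independently replaced by a child in the same group. For a parent of type $\ell$ in group $g$, the child's type has distribution $P_1(\ell;x_g,\bar x)$ if the parent was admitted, and $P_0(\ell;x_g,\bar x)$ otherwise. The same functions apply to every group, so the groups are intrinsically identical. We assume that $P_0,P_1$ are continuously differentiable on $\mathcal S\times\mathcal S$ and that $P_1$ has positive entries. We impose no monotonicity.

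The expected next state is $F(x,a)$, where
$$F_g(x,a)=\sum_\ell\big[a_{g\ell}P_1(\ell;x_g,\bar x)+(x_{g\ell}-a_{g\ell})P_0(\ell;x_g,\bar x)\big].$$
Whether $a$ is the realized allocation or one being implemented, we have
$$X(t+1)=F(X(t),a)+\xi(t).\tag{1}$$
Conditional on the history and $a$, the noise has mean zero and $\mathbb E\|\xi(t)\|^2\le C/N$. By Hoeffding's inequality, it exceeds any fixed size with probability exponentially small in $N$.

## 4 Main Results

Under a good rule, a group with distribution $y$ in a population with average $m$ has expected next distribution
$$G(y,m)=\sum_\ell y_\ell\big[\pi_\ell(m)P_1(\ell;y,m)+(1-\pi_\ell(m))P_0(\ell;y,m)\big].$$
The map $\bar G(m)=G(m,m)$ describes a society whose groups are exactly equal. Derivatives act on $V=\{y\in\mathbb R^L:\sum_\ell y_\ell=0\}$.

**Definition 1 (Regular Model).** The model is *regular* if the following hold.

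1. All orbits of $\bar G$ converge to one point $m^*$.
2. The point $m^*$ has a cutoff type $k$, and $D\bar G(m^*)$ has spectral radius less than $1$.
3. Let $J=\partial_yG(m^*,m^*)$ and $\beta=P_1(k;m^*,m^*)-P_0(k;m^*,m^*)$. Every complex left eigenvector $v$ of $J$ with eigenvalue of modulus at least $1$ satisfies $v(\beta)\ne0$.

We call $x^*=(m^*,\dots,m^*)$ the *parity point*. The first condition gives a society of equal groups a single long-run state. The other two exclude degeneracies. With two types, the third holds as soon as college has some effect on the cutoff type. The matrix $J$ governs the growth of small gaps, and its eigenvalues may be arbitrarily large.

### 4.1 From Preferences to Fair Lotteries

We first describe policies that may favor particular groups. A *step* at state $x$ consists of a proposed allocation $a$ and reference probabilities $\rho$. There are two kinds:

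- a **merit step** has $a\in\mathcal M(x)$ and $\rho_\ell=\pi_\ell(\bar x)$;
- an **open step** has $a\in\mathcal E(x)$ and $\rho_\ell=\alpha$ for all $\ell$.

The *tilt* of a step measures how far the proposal departs from $\rho$. It is the least $\kappa\ge0$ such that, for all $g,\ell$,
$$a_{g\ell}\le e^\kappa\rho_\ell x_{g\ell},\qquad x_{g\ell}-a_{g\ell}\le e^\kappa(1-\rho_\ell)x_{g\ell}.\tag{2}$$
It is always finite. The *cost* of the step is $\psi=\Delta(x)+\kappa+\mathbf 1\{\text{the step is open}\}$.

A *plan* specifies its $j$-th step as a function of the current state, for each $j\ge0$. Following a plan *without interruption* means implementing its proposals in order. A *menu* is a countable set of plans with positive weights that sum to one.

**Definition 2 (Lottery of a Menu).** Draw a plan according to the weights. In each generation, compute the plan's next step and toss a coin that shows heads with probability $s=e^{-\psi}$.

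- On heads, implement $a$ and keep the plan.
- On tails, implement $a'_{g\ell}=(\rho_\ell x_{g\ell}-sa_{g\ell})/(1-s)$, and start a freshly drawn plan in the next generation.

Let $a(t)$ be the realized allocation. We measure performance by
$$W(t)=\Delta(t)+\sum_{g,\ell}\lambda_g\big|a_{g\ell}(t)-a^\circ_{g\ell}(X(t))\big|+\mathbf 1\{\text{generation }t\text{ uses an open step}\}.$$
The middle term measures how far the realized admissions are from proportional. A small $W$ therefore also means approximate fairness after the coins have landed.

**Theorem 1.** *The lottery of any menu is fair and efficient, and it is meritocratic in every merit step. Suppose that from each state some plan of weight at least $\mu$, followed without interruption for $H$ generations, has expected total cost at most $b$. Then, from every starting state and for all $T$,*
$$\mathbb E\sum_{t<T}W(t)\le\frac{6e^b}{\mu}\Big\lceil\frac TH\Big\rceil+\frac{KLT}{N}.$$
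*Almost surely, $\limsup_T T^{-1}\sum_{t<T}W(t)\le 6e^b/(\mu H)+KL/N$.*

*Proof sketch.* The tails allocation restores everyone's probability to $\rho_\ell$. Up to rounding, the expected loss in a generation is at most six times the probability of tails. After each tails, Jensen's inequality gives probability at least $\mu e^{-b}$ of $H$ consecutive heads. Complete proofs of all results are in Appendix A. ∎

The coin also discards plans that perform badly. This is why the lottery needs no knowledge of the dynamics.

### 4.2 Return to Parity

Let $\mathcal C$ stand for $\mathcal M$ or $\mathcal E$. A *$\mathcal C$-rule* is one whose realized allocations always lie in $\mathcal C(X(t))$. Thus $\mathcal M$-rules may break ties with any group preferences, and $\mathcal E$-rules may use any quotas. A *$\mathcal C$-path* is a sequence $x^{j+1}=F(x^j,a^j)$ with $a^j\in\mathcal C(x^j)$.

**Definition 3 (The Lottery $\mathcal L_{\mathcal C}$).** Take one plan for each choice of integers $n,\Gamma\ge0$, rational $K\times L$ arrays $\theta_0,\dots,\theta_{n-1}$, a type $k'$, and a vector $f\in\mathbb Q^L$.

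- *Steering steps* ($j<n$) propose the point of $\mathcal C(x)$ nearest to $\theta_j$ in Euclidean distance. For $\mathcal C=\mathcal E$ these are open steps. For $\mathcal C=\mathcal M$ they are merit steps, and a proposal with tilt above $\Gamma$ is replaced by $a^\circ$.
- *Holding steps* ($j\ge n$) are merit steps that propose $a^\circ_{g\ell}+\mathbf 1\{\ell=k'\}\,f\cdot(x_g-\bar x)$. A proposal outside $\mathcal M(x)$, or with tilt above $1$, is replaced by $a^\circ$.

Fix any positive weights summing to one, and let $\mathcal L_{\mathcal C}$ be the lottery of this menu.

Neither lottery depends on $P_0$ or $P_1$. The lottery $\mathcal L_{\mathcal M}$ is good. The lottery $\mathcal L_{\mathcal E}$ is fair and never gives a lower type a higher admission probability, so it is meritocratic in the weaker sense of Joseph et al. (2016).

**Theorem 2.** *In a regular model, for either choice of $\mathcal C$, the following are equivalent.*

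a) *For every $\delta>0$ there is a horizon $T$ such that, for infinitely many $N$ and from every starting state, some $\mathcal C$-rule has $\mathbb E\Delta(t)<\delta$ at some time $t\le T$.*

b) *For every $x\in\mathcal S^K$ and $\delta>0$, some $\mathcal C$-path from $x$ reaches separation below $\delta$.*

c) *For all $N$, all $T$ and every starting state, $\mathcal L_{\mathcal C}$ satisfies*
$$\frac1T\,\mathbb E\sum_{t<T}W(t)\le C\Big(\frac1T+\frac1{\sqrt N}\Big).\tag{3}$$

*When these hold, $\limsup_TT^{-1}\sum_{t<T}W(t)\le C/\sqrt N$ almost surely.*

The rule in a) may know the dynamics and favor groups openly, and it need only close the gap once. The lottery in c) has neither freedom, yet it keeps the average gap small forever. Its realized admissions differ from proportional by $O(N^{-1/2})$ on average, which is the order of fluctuation in an ordinary uniform tie-break. For $\mathcal C=\mathcal E$, bound (3) also says that selection is exactly meritocratic in all but an $O(N^{-1/2})$ fraction of generations.

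### 4.3 Separation

Our lotteries occasionally create a large gap. The next result shows that this cannot be avoided, and that the rate in (3) is optimal.

**Theorem 3.**

a) *Under every rule, $\mathbb E\Delta(t)\ge c/\sqrt N$ for all $t\ge1$.*

b) *Suppose the model is regular, and $J$ has an eigenvalue outside the unit circle and none on it. There is $\eta>0$ such that, for all large $N$, every good rule and every starting state,*
$$\mathbb E\,\min\{t:\Delta(t)>\eta\}\le C\sqrt N.$$
*Consequently, $\liminf_TT^{-1}\sum_{t<T}\mathbb P[\Delta(t)>\eta]\ge c/\sqrt N$.*

When Theorem 2 also applies to $\mathcal L_{\mathcal M}$, the least frequency of separation above $\eta$ among good rules is therefore $\Theta(N^{-1/2})$. In contrast, preferential tie-breaking started near $x^*$ holds parity for $e^{cN}$ generations (Lemma 3). Pokharel et al. argue that unfairness recurs under fair selection. Theorem 3 proves this for every good rule when parity is unstable, and Theorem 2 shows how rare the recurrences can be made.

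## 5 Affinity Advantage

We now take two equal groups $A,B$, two types, and $\alpha<1/2$. In this section $x_g$ is the fraction of high types in group $g$, and $a_g$ is the fraction of the group admitted, so $a_A+a_B=2\alpha$. A child is a high type with probability $p$ if the parent was admitted. Otherwise the probability is $\phi_w(x_g-x_h)$, where $h$ is the other group and
$$\phi_w(d)=\begin{cases}0,&d\le-w,\\ \frac\epsilon2\big(1+\sin\frac{\pi d}{2w}\big),&-w<d\le w,\\ \epsilon,&d>w.\end{cases}$$
For $w=0$ this is exactly the model in Theorem 4 of Pokharel et al. For $w>0$, the jump is spread over a narrow interval and the model belongs to the class of Section 3.

A rule **locks in** at a stopping time if, with conditional probability at least $1-e^{-cN}$, the same group leads by at least $c$ in each of the next $e^{cN}$ generations. The **one-coin lottery** picks one group to win all ties, with the odds that make its mean allocation $a^\circ$. It is a good rule.

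**Theorem 4.** *Let $0<\epsilon<p<1$, and set*
$$\epsilon^*=\frac{2\alpha p(1-p)}{1+p-2\alpha p}.$$
*For every sufficiently small fixed $w\ge0$ and all large $N$, the following hold from every starting state.*

a) *For every $\epsilon$, the proportional rule locks in within $O(\sqrt N)$ expected generations.*

b) *Suppose $\epsilon<\epsilon^*$. If $w>0$, the good rule $\mathcal L_{\mathcal M}$ satisfies (3). If $w=0$, the one-coin lottery gives each group a strict lead within $O(1)$ expected generations, so no lead persists.*

c) *Suppose $\epsilon>\epsilon^*$. Every good rule locks in within $O(\sqrt N)$ expected generations. However, if $w>0$, $\epsilon<2\alpha p$ and $\epsilon\ne2\alpha(1-p)/(1-\alpha)$, then $\mathcal L_{\mathcal E}$ satisfies (3).*

d) *Suppose $\epsilon>2\alpha p$. Every rule, fair or not, locks in as soon as $\Delta(t)>w$.*

For the values $\alpha=0.3$ and $p=0.9$ used by Pokharel et al., the thresholds are $\epsilon^*\approx0.040$ and $2\alpha p=0.54$. At $\epsilon=0.03$, the proportional rule settles at a gap of about $0.15$. For small $w>0$, changing only the correlations reduces the average gap to $O(N^{-1/2})$. For $\epsilon\ge0.15$, their rule excludes one group entirely, whereas $\mathcal L_{\mathcal E}$ still achieves parity for all $\epsilon$ from there up to $0.54$.

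**Remark 1 (The jump at $w=0$).** The guarantee in b) has to be weaker when $w=0$. After any nonzero gap, a good rule has expected next separation at least $(1-2\alpha)\epsilon$, by (7) below. An exact tie has conditional probability at most $\max(p,1-p)$, as one sees by revealing one admitted person's outcome last. Hence no good rule has vanishing average separation at $w=0$.

**Remark 2 (Audits).** Let $w=0$ and $\epsilon<\epsilon^*$. An institution can run the one-coin lottery until a group of its choice leads, and then switch to the proportional rule. This entrenches the chosen group, although every admission probability was correct at every moment.

## 6 Discussion and Conclusion

Admission probabilities do not determine long-term outcomes. Two rules can give each person the same chance in every state, while one produces lasting inequality and the other keeps the average gap at the level of sampling noise. In regular models, fair lotteries achieve parity whenever preferences can close the gap. What fairness gives up is the ability to hold an unstable parity without interruption.

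**Limitations of Modeling Choices.** The constants come from compactness and from the factor $e^b/\mu$, and they can be very large. The theorems establish what is possible and do not give a practical schedule. The lotteries use group labels to correlate decisions, although no person's chance depends on their label. Types are discrete, which supplies the ties. Theorem 2 compares against rules whose recovery time is bounded in $N$, and so excludes waiting for exponentially unlikely fluctuations.

**Impact.** Models of long-term fairness should specify the joint distribution of decisions, and audits should examine it. Continuous abilities, groups with different transition laws, and fair lotteries that recover quickly remain open.

## A Proofs of Theoretical Results

### A.1 Proof of Theorem 1

**The lottery is well defined and fair.** Since $s\le e^{-\kappa}$, the first inequality in (2) gives $a'\ge0$. The second gives
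$$x_{g\ell}-a'_{g\ell}=\frac{(1-\rho_\ell)x_{g\ell}-s(x_{g\ell}-a_{g\ell})}{1-s}\ge0.$$
The array $a'$ is an affine combination of $a$ and $(\rho_\ell x_{g\ell})$, so it satisfies every linear equation that both satisfy. Thus $a'\in\mathcal E(x)$, and $a'\in\mathcal M(x)$ in a merit step. A person of type $\ell$ in group $g$ is admitted with probability $(sa_{g\ell}+(1-s)a'_{g\ell})/x_{g\ell}=\rho_\ell$. This holds conditional on the whole history, including the current plan.

**The loss is controlled by tails.** The probability of tails is $1-s\ge\frac12\min(1,\psi)$. Hence the first and third terms of $W(t)$ are each at most $2(1-s)$.

For the middle term, use the norm $\|y\|=\sum_{g,\ell}\lambda_g|y_{g\ell}|$, in which any two allocations at $x$ are within distance $1$. In a merit step,
$$s\|a-a^\circ\|=(1-s)\|a'-a^\circ\|\le1-s,$$
and rounding adds at most $KL/N$. In an open step, the middle term is at most $1\le2(1-s)$. In both cases, the conditional expectation of $W(t)$ is at most $6(1-s)+KL/N$.

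**Tails are rare.** Whenever a new plan starts, with probability at least $\mu$ it satisfies the hypothesis at the current state. Its first $H$ tosses are then all heads with probability
$$\mathbb E\exp\Big(-\sum_{j<H}\psi_j\Big)\ge e^{-b}.$$
Here the expectation is over the uninterrupted plan, and the inequality is Jensen's.

Fix a window of $H$ consecutive generations and condition on its past. After each tails in the window, there is probability at least $\mu e^{-b}$ that no other occurs in it. The expected number of tails is therefore at most $e^b/\mu$, and the expected loss in the window is at most $6e^b/\mu$ plus $KL/N$ per generation. Summing over windows proves the first bound. The strong law for bounded martingale differences, applied to the window losses, proves the second. ∎

### A.2 Preliminaries

Write $d_g=x_g-\bar x\in V$, so that $\|d\|$ and $\Delta(x)$ are comparable. Let $\mathbb E_t$ denote expectation given the history before selection in generation $t$. We use two standard results.

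- *Hoffman (1952).* For a fixed matrix $M$ there is $C$ such that the distance from any $y$ to any nonempty set $\{y':My'\le h\}$ is at most $C\|(My-h)^+\|$.
- *Hautus (1970).* If no left eigenvector of $J$ with eigenvalue of modulus at least $1$ annihilates $\beta$, then $J+\beta f^\top$ has spectral radius less than $1$ for some real $f$. By continuity, $f$ can be taken rational.

The function $\pi_\ell(m)m_\ell=\min\{m_\ell,(\alpha-\sum_{j>\ell}m_j)^+\}$ is Lipschitz. By Hoffman's bound, $\mathcal M(x)$ and $\mathcal E(x)$ are Lipschitz in $x$ for the Hausdorff distance. The nearest point to $\theta$ in either convex set is therefore jointly continuous in $(\theta,x)$. The maps $a^\circ$ and $\bar G$ are also continuous, using $a^\circ_{g\ell}\le\bar x_\ell/\lambda_g$ where $\bar x_\ell$ vanishes.

In a regular model, $m^*$ has positive entries because $P_1$ does. Near $x^*$, the cutoff type is $k$ and $G$ is continuously differentiable. There, every $a\in\mathcal M(x)$ has the form $a_{g\ell}=a^\circ_{g\ell}+\mathbf 1\{\ell=k\}z_g$ with $\sum_g\lambda_gz_g=0$, and
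$$F_g(x,a)=G(x_g,\bar x)+z_g\,(P_1-P_0)(k;x_g,\bar x).\tag{4}$$

**Lemma 1.** *For each nonzero linear map $v:V\to\mathbb C$, every rule satisfies $\mathbb E_t\sum_g|v(d_g(t+1))|\ge c/\sqrt N$.*

*Proof.* Extend $v$ linearly to $\mathbb R^L$. It is not constant on the basis vectors. Condition also on the selection, and choose a group $g$ with at least $\alpha N/K$ admitted members. Then $v(d_g(t+1))=y_0+Y$, where $y_0$ is constant and $Y$ is a sum of $N$ independent centered terms of size $O(1/N)$.

Each admitted member of $g$ enters with coefficient $(1-\lambda_g)/(\lambda_gN)$. Since $P_1$ is bounded below, each contributes variance at least $c/N^2$. Thus $\mathbb E|Y|^2\ge c/N$ and $\mathbb E|Y|^4\le C/N^2$. Hölder's inequality gives
$$\mathbb E|Y|\ge\frac{(\mathbb E|Y|^2)^{3/2}}{(\mathbb E|Y|^4)^{1/2}}\ge \frac{c}{\sqrt N}.$$
Finally, $\mathbb E|y_0+Y|\ge\max(|y_0|,\mathbb E|Y|-|y_0|)\ge\frac12\mathbb E|Y|$. ∎

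This proof does not use continuity of $P_0$.

**Lemma 2.** *In a regular model, for every neighborhood $\mathcal U$ of $x^*$ there are $n_0$ and $\eta>0$ with the following properties.*

1. *If $\Delta(x)\le\eta$, then $n_0$ iterations of $x\mapsto F(x,a^\circ(x))$ end in $\mathcal U$.*
2. *If $x^0,\dots,x^{n_0}$ all have separation at most $\eta$, and $\|x^{j+1}-F(x^j,a^j)\|\le\eta$ for some $a^j\in\mathcal M(x^j)$, then $x^{n_0}\in\mathcal U$.*

*Proof.* By condition 2 of regularity, $m^*$ has arbitrarily small open neighborhoods that $\bar G$ maps into themselves. By condition 1, the iterated preimages of such a neighborhood form an increasing open cover of $\mathcal S$. Compactness shows that $\bar G^n\to m^*$ uniformly.

Fix $n_0$ large. The first claim holds with room to spare when $\Delta(x)=0$, and so for small $\eta$ by uniform continuity. For the second, if $a\in\mathcal M(x)$ then the population average of $F(x,a)$ is $\bar G(\bar x)+O(\Delta(x))$. Thus $\bar x^{j+1}=\bar G(\bar x^j)+O(\eta)$. Uniform continuity places $\bar x^{n_0}$ near $m^*$, and $\Delta(x^{n_0})\le\eta$ completes the proof. ∎

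### A.3 Proof of Theorem 2

We first show that suitable holding steps are cheap near $x^*$. We then show that b) supplies steering steps that reach this region, and finally assemble the equivalences. Throughout, $H=\lceil\sqrt N\rceil$.

**Lemma 3.** *There are $f\in\mathbb Q^L$ and arbitrarily small neighborhoods $\mathcal B$ of $x^*$ with the following property. From any state in $\mathcal B$, $H$ uninterrupted holding steps with parameters $(k,f)$ have expected total cost at most $C$. For large $N$, each such step leaves $\mathcal B$ with probability at most $e^{-cN}$.*

*Proof.* Take $f$ from Hautus's criterion. Near $x^*$, both $a^\circ_{gk}$ and $x_{gk}-a^\circ_{gk}$ are bounded below. The proposal with $z_g=f\cdot d_g$ is therefore feasible and has cost $O(\|x-x^*\|)$.

By (4), the resulting mean map has derivative at $x^*$ equal to $D\bar G(m^*)$ on the coordinate $\bar x-m^*$, and equal to $J+\beta f^\top$ on each $d_g$. Its spectral radius is less than $1$. Hence there are a norm $\|\cdot\|_*$ and $\gamma<1$ such that
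$$\|F(x,a)-x^*\|_*\le\gamma\|x-x^*\|_*$$
on every sufficiently small ball $\mathcal B=\{\|x-x^*\|_*\le r\}$. Leaving $\mathcal B$ requires $\|\xi\|_*>(1-\gamma)r$. This has probability at most $C/N$, and at most $e^{-cN}$ for large $N$.

Let $e_t=\mathbb E\big[\|X(t)-x^*\|_*\mathbf 1\{X(0),\dots,X(t)\in\mathcal B\}\big]$. By (1), $e_{t+1}\le\gamma e_t+C/\sqrt N$, so $\sum_{t<H}e_t\le C$. This bounds the expected cost before leaving $\mathcal B$. Every holding step costs at most $2$, so the expected cost afterward is at most $2H\cdot CH/N=O(1)$. ∎

**Lemma 4.** *If b) holds, there is a finite set of plans from Definition 3 and a constant $b$, both independent of $N$, such that from every state one of these plans has expected cost at most $b$ over $H$ uninterrupted generations.*

*Proof.* Fix $x\in\mathcal S^K$. By b) and the first part of Lemma 2, a $\mathcal C$-path from $x$ reaches the interior of $\mathcal B$ in some number $n$ of steps.

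Define $\Phi_j(y)=F(y,a)$, where $a$ is the point of $\mathcal C(y)$ nearest to $\theta_j$. If the $\theta_j$ are the allocations of the path, these maps reproduce it. By joint continuity, we may make the $\theta_j$ rational and still end in the interior of $\mathcal B$. There are then $\delta>0$ and a neighborhood $\mathcal O_x$ of $x$ such that every sequence of states with $y^0\in\mathcal O_x$ and $\|y^{j+1}-\Phi_j(y^j)\|\le\delta$ has $y^n\in\mathcal B$.

For $\mathcal C=\mathcal M$, we must account for replaced proposals. If a tilt exceeds $\Gamma$, the cutoff type's admission probability is within $e^{-\Gamma}$ of $0$ or $1$. Then $\mathcal M(y)$ has diameter $O(e^{-\Gamma})$. Choose $\Gamma$ so large that a replacement moves $F$ by at most $\delta/2$.

Complete the plan with the holding steps of Lemma 3. Its steering steps have bounded cost, since their tilts are at most $\Gamma$ or $\log(1/\min(\alpha,1-\alpha))$. From any state in $\mathcal O_x$, Chebyshev's inequality gives $X(n)\in\mathcal B$ except with probability $C/N$. The exceptional event adds at most $2HC/N$ to the expected cost, and Lemma 3 bounds the rest. Finitely many sets $\mathcal O_x$ cover the compact space $\mathcal S^K$. ∎

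**b) implies c).** Apply Theorem 1, taking $\mu$ to be the least weight among the plans of Lemma 4. This also gives the almost sure bound.

**c) implies a).** The lottery $\mathcal L_{\mathcal C}$ is a $\mathcal C$-rule. Take $T$ and $N$ large in (3).

**a) implies b).** Fix $x$ and $\delta$, and let $T$ be given by a). For a large admissible $N$, start within $O(1/N)$ of $x$ and run the rule that a) provides. Build a random $\mathcal C$-path from $x^0=x$ by taking $a^t$ to be the point of $\mathcal C(x^t)$ nearest to the realized allocation $a(t)$. Since $F$ and $\mathcal C$ are Lipschitz,
$$\|X(t+1)-x^{t+1}\|\le C\|X(t)-x^t\|+\|\xi(t)\|.$$
Thus $\mathbb E\|X(t)-x^t\|\le C^{T+1}/\sqrt N$ for $t\le T$. For large $N$, some $t\le T$ has $\mathbb E\Delta(x^t)<2\delta$. Some realization of the path therefore reaches separation below $2\delta$. ∎

### A.4 Proof of Theorem 3

Part a) follows from Lemma 1, because $\sum_g|v(d_g)|\le C\Delta$.

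For b), choose a left eigenvector $v$ of $J$ with eigenvalue $\zeta$, where $|\zeta|>1$, and let $u(t)=\sum_g|v(d_g(t))|$. The argument has three steps: we linearize near $x^*$, compare four cumulative quantities, and bound the time spent away from $x^*$.

**Linearization.** Let $\omega>0$, to be chosen below. By (4) and continuous differentiability, there is a neighborhood $\mathcal U$ of $x^*$ such that, when $X(t)\in\mathcal U$,
$$d_g(t+1)=Jd_g(t)+z_g(t)\beta+e_g(t)+e'_g(t)+\tilde\xi_g(t).\tag{5}$$
Here $z(t)$ comes from the realized allocation, and $\tilde\xi_g=\xi_g-\sum_h\lambda_h\xi_h$. The error $e(t)$ is determined by $X(t)$, with $\|e\|\le\omega\|d\|$. The error $e'(t)$ is linear in $z(t)$, with coefficients determined by $X(t)$, and $\|e'\|\le\omega\|z\|$. Fairness gives $\mathbb E_tz(t)=0$, and hence $\mathbb E_te'(t)=0$.

When $X(t)\notin\mathcal U$, set $z=e'=0$ and define $e$ by (5). It then satisfies $\|e\|\le C$.

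Take $n_0,\eta$ from Lemma 2 for this $\mathcal U$. Let $\tau$ be the first time that $\Delta(t)>\eta$, truncated at an arbitrary finite horizon. Define
$$S=\mathbb E\sum_{t<\tau}\|d(t)\|,\qquad Z=\mathbb E\sum_{t<\tau}\|z(t)\|,\qquad U=\mathbb E\sum_{t<\tau}u(t),\qquad \nu=\frac{\mathbb E\tau}{\sqrt N},$$
and let $R=1+\mathbb E\#\{t<\tau:X(t)\notin\mathcal U\}$. By (1), $\mathbb E\sum_{t<\tau}\|\tilde\xi(t)\|\le C\nu$. Since $u$ is bounded, $\mathbb E\sum_{t<\tau}u(t+1)\le U+C$.

**Four inequalities.** We claim that, with $C$ independent of $\omega$,
$$\begin{aligned}
U&\le C(R+\omega S), &\qquad Z&\le C(R+U+\nu+\omega S+\omega Z),\\
\nu&\le C(1+U), &\qquad S&\le C(R+Z+\nu+\omega S+\omega Z).
\end{aligned}\tag{6}$$

*Bound on $U$.* Apply $v$ to (5) and take conditional expectations. Jensen's inequality gives
$$\mathbb E_tu(t+1)\ge|\zeta|u(t)-C\omega\|d(t)\|-C\mathbf 1\{X(t)\notin\mathcal U\}.$$
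Summing over $t<\tau$ yields $(|\zeta|-1)U\le C(R+\omega S)$. This is the only use of fairness.

*Bound on $\nu$.* Sum the inequality of Lemma 1 over $t<\tau$.

*Bound on $Z$.* Regularity gives $v(\beta)\ne0$. Apply $v$ to (5), solve for $z_g(t)$, and sum absolute values.

*Bound on $S$.* Split $V$ into the stable and unstable subspaces of $J$, with components $y^-$ and $y^+$. In suitable norms, $J$ contracts the first and $J^{-1}$ contracts the second, by a factor $\gamma<1$. For any sequence $y_t\in V$, put $r_t=y_{t+1}-Jy_t$. Then
$$\|y^-_{t+1}\|\le\gamma\|y^-_t\|+\|r^-_t\|,\qquad\|y^+_t\|\le\gamma\|y^+_{t+1}\|+\gamma\|r^+_t\|.$$
Summing gives $\sum_{t<n}\|y_t\|\le C(\|y_0\|+\|y_n\|+\sum_{t<n}\|r_t\|)$. Apply this along each sample path with $y_t=d_g(t)$ and $n=\tau$, and use (5).

Substituting these four bounds into one another, in the order proved, gives
$$U+\nu+Z+S\le C(R+\omega S+\omega Z).$$
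All terms are finite. Fix $\omega$ small enough to absorb the last two, so that $\nu\le CR$.

**Time away from $x^*$.** By the second part of Lemma 2, if $n_0\le t<\tau$ and $X(t)\notin\mathcal U$, then $\|\xi(j)\|>\eta$ for some $j\in[t-n_0,t)$. Each such event has conditional probability at most $C/(\eta^2N)$ and accounts for at most $n_0$ values of $t$. Hence
$$R\le1+n_0+\frac{Cn_0}{\eta^2}\cdot\frac{\nu}{\sqrt N}.$$
For large $N$, combining this with $\nu\le CR$ bounds $\nu$ by a constant that does not depend on the truncation. Monotone convergence proves the first assertion.

The same bound holds conditional on any history. By Markov's inequality, every window of $\lceil2C\sqrt N\rceil+1$ generations contains a time with $\Delta(t)>\eta$ with probability at least $1/2$. This proves the second assertion. ∎

### A.5 Proof of Theorem 4

Write $\phi_A=\phi_w(x_A-x_B)$ and $\phi_B=\phi_w(x_B-x_A)$. The mean next fractions are $x'_g=\phi_g+(p-\phi_g)a_g$. If $x_A\ge x_B$, then $a^\circ_A\ge\alpha\ge a^\circ_B$. Under the proportional allocation, and therefore in expectation under any good rule,
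$$x'_A-x'_B=(\phi_A-\phi_B)(1-a^\circ_A)+(p-\phi_B)(a^\circ_A-a^\circ_B)\ge(1-2\alpha)(\phi_A-\phi_B).\tag{7}$$
Assume $w\le(1-2\alpha)\epsilon/2$. Define
$$\hat u=\frac{\epsilon}{1-p+\epsilon},\qquad u^*=\frac{2\alpha p}{1+p}<\alpha.$$
These are the fixed points of $u\mapsto\epsilon+(p-\epsilon)u$ and $u\mapsto p(2\alpha-u)$, respectively. Rearranging shows that $\hat u-u^*$ has the same sign as $\epsilon-\epsilon^*$.

**Every good rule leaves $\{\Delta\le w\}$.** If $0<x_A-x_B\le w$, then $\phi_A-\phi_B=\epsilon\sin(\pi\Delta/2w)\ge\epsilon\Delta/w$. By (7) and Lemma 1, whenever $\Delta(t)\le w$,
$$\mathbb E_t\Delta(t+1)\ge\max\Big\{2\Delta(t),\frac c{\sqrt N}\Big\}\ge\Delta(t)+\frac{c}{2\sqrt N}.$$
Since $\Delta\le1$, optional stopping shows that $\Delta$ exceeds $w$ within $2\sqrt N/c$ expected generations.

**Part a).** If $x_A-x_B>w$, then (7) gives a mean next lead of at least $(1-2\alpha)\epsilon$. Under the proportional rule, the next lead is at least $\frac34(1-2\alpha)\epsilon>w$, except with exponentially small probability. A union bound over generations gives lock-in.

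**Regularity for $w>0$.** The map $\bar G$ is constant, with value $m^*=\alpha p+(1-\alpha)\epsilon/2$. Also, $V$ is one-dimensional and $\beta=p-\epsilon/2\ne0$. The model is therefore regular unless $m^*=\alpha$, that is, unless $\epsilon=2\alpha(1-p)/(1-\alpha)$. This exceptional value exceeds $\epsilon^*$.

**Part b).** Suppose $B$ wins all ties. Then $a_A\le x_A$, because $2\alpha<1$ lets $B$ fill every seat left for low types. Whichever group leads,
$$x'_A\le\epsilon+(p-\epsilon)x_A,\qquad x'_B\ge p(2\alpha-x_A).$$
After $n$ such steps, $x_A\le\hat u+(p-\epsilon)^n$ and $x_B\ge p(2\alpha-\hat u)-(p-\epsilon)^{n-1}$. Since $\hat u<u^*$, we have $p(2\alpha-\hat u)>\hat u$. So for some fixed $n$, group $B$ leads by a fixed margin after $n$ steps, from any start. For large $N$, the same inequalities with noise show that $B$ leads at time $n$ with probability at least $1/2$.

Let $w>0$, and by symmetry start with $x_A>x_B$. On this path, consider the first step that would give $x'_A\le x'_B$. At that state, the proportional allocation gives $x'_A\ge x'_B$ by (7). Some convex combination of the two allocations gives an exact tie. Thus condition b) of Theorem 2 holds for $\mathcal M$, and (3) follows.

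Let $w=0$. While $x_A\ge x_B$, the one-coin lottery uses the allocation in which $B$ wins with probability at least $\alpha$. This is trivial if the two allocations coincide. Otherwise there are three cases.

- If $x_A+x_B<2\alpha$, the winner takes all remaining seats. The probability is $(1-x_B)/(2-x_A-x_B)\ge1/2$.
- If $x_A<2\alpha<x_A+x_B$, the loser bears all rejections of high types. The probability is $x_A/(x_A+x_B)\ge1/2$.
- If $x_A\ge2\alpha$, then $a_B$ is either $0$ or $\min(x_B,2\alpha)$. Its mean is $2\alpha x_B/(x_A+x_B)\ge\alpha x_B$, so the probability is at least $\alpha$.

Compare sample paths with those on which $B$ always wins, up to the first time $B$ strictly leads. Under the lottery, this time is at most $n$ with probability at least $\alpha^n/2$, from any state. Its expectation is therefore at most $2n\alpha^{-n}$. The same holds for $A$.

**Part c).** Now $\hat u>u^*$. Choose $u$ with $u^*<u<\min(\hat u,\alpha)$, and then $u'$ with $p(2\alpha-u)<u'<u$. Assume $w<u-u'$, and let $Q=\{x_A\ge u,\ x_B\le u'\}$.

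If $x_A-x_B>w$ and the realized allocation has $a_A\ge u$, then
$$x'_A\ge\epsilon+(p-\epsilon)u>u,\qquad x'_B\le p(2\alpha-u)<u'.$$
So the next state is in $Q$, except with exponentially small probability.

In $Q$, every meritocratic allocation has $a_A\ge u$. Indeed, either all high types are admitted and $a_A\ge x_A$, or only high types are admitted and $a_A\ge2\alpha-u'>\alpha$. Thus every meritocratic rule locks in on entering $Q$ or its mirror image.

Whenever $x_A-x_B>w$, a good rule has $\mathbb E_ta_A\ge\alpha$ and $a_A\le2\alpha$. It therefore chooses $a_A\ge u$ with probability at least $(\alpha-u)/(2\alpha-u)$. Each visit to $\{\Delta>w\}$ thus leads into $Q$ or its mirror image with probability bounded below. Each visit takes $O(\sqrt N)$ expected generations to occur, which proves the first assertion.

For the second, let $\epsilon<2\alpha p$. Giving all seats to either group gives it a mean next fraction of at least $2\alpha p$, and the other group at most $\epsilon$. Some intermediate allocation in $\mathcal E(x)$ gives an exact tie. Theorem 2 applies with $\mathcal C=\mathcal E$.

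**Part d).** Assume $w\le(\epsilon-2\alpha p)/2$. If $x_A-x_B>w$, every allocation gives $x'_A\ge\epsilon$ and $x'_B\le2\alpha p$. The next lead is at least $\frac34(\epsilon-2\alpha p)>w$, except with exponentially small probability. Lock-in follows as in part a). ∎
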